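# Sharper bounds on the number of models needed to find all nondominated points of multi-objective integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The $N$ nondominated points of an integer program with $p$ integer-valued objectives and finitely many feasible solutions can be generated by single-objective models that only place lower bounds on $p-1$ objectives. For fixed $p$, the worst-case number of these models is known to have order $N^{\lfloor p/2\rfloor}$. The standard explicit bound, $U_p(N)$, comes from the upper bound theorem for polytopes. We reduce the leading constant for every $p\ge5$. As $N\to\infty$, the ratio of the number of models to $U_p(N)$ is at most $3/4$ for even $p\ge4$ and at most $35/36$ for odd $p\ge5$. It is also at most $p^{5/2}0.9^p$, so the saving is exponential in the number of objectives. For five objectives, the resulting count of $(35/36+o(1))N^2$ is optimal among deterministic algorithms that see the problem only through such models.

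**Keywords** Multiple criteria · Integer programming · Nondominated point · Worst-case analysis

## 1 Introduction

Most exact methods for multi-objective integer programming (MIP) solve a sequence of single-objective models. Each model is itself an integer program, so the number of models is the usual measure of effort. It is expressed in terms of the number of criteria, $p$, and the number of nondominated points, $N$.

Sylva and Crema (2004) solve $N+1$ models, but they add binary variables for every point found. Lokman and Köksalan (2013) avoid these variables. Their main algorithm maximizes one criterion under lower bounds on the others, and finds all nondominated points in nonincreasing order of that criterion. It solves $O(N^{p-1})$ models in the worst case.

Dächert and Klamroth (2015) obtained a linear bound for three criteria. Klamroth et al. (2015) obtained $O(N^{\lfloor p/2\rfloor})$ for every fixed $p$, using results of Boissonnat et al. (1998) and Kaplan et al. (2008). Tamby and Vanderpooten (2021) and Dächert et al. (2024) developed efficient algorithms on the same basis. Joswig and Loho (2020) applied the upper bound theorems of McMullen (1970) and Allamigeon et al. (2011) to this problem. Up to a term linear in $N$, their bound is

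$$U_p(N)=\binom{N+d}{d}+\binom{N+p-d-1}{p-d-1}=\kappa\,\frac{N^d}{d!}+O(N^{d-1}).$$

Here and throughout, $d=\lfloor p/2\rfloor$, $\kappa=1$ for even $p$, and $\kappa=2$ for odd $p$. The exponent $d$ cannot be reduced with these models. What remains undetermined is the leading constant.

The underlying counting problem has also been studied for monomial ideals and for the dimension of graphs. A theorem of Agnarsson et al. (1999) implies that the asymptotic worst case for $p=4$ is $3/4$ of $U_4(N)$. To our knowledge, the constant has not been determined for any larger $p$. The work of Hoşten and Morris (1999), combined with Turán's theorem, gives the upper bound $80/81$ on the ratio for $p=5$. For $p\ge6$, the same reasoning saves less than 0.2 %.

In this paper, we prove two new bounds on this ratio for fixed $p$ and $N\to\infty$. The first is $3/4$ for all even $p\ge4$ and $35/36$ for all odd $p\ge5$. We show that $35/36$ is exact for five criteria. The second is $p^{5/2}0.9^p$, so $U_p(N)$ overestimates the worst case by a factor exponential in $p$. Both bounds apply to every MIP problem with integer-valued objectives and a finite feasible set. The models and the order of the output are those of Lokman and Köksalan (2013). We do not determine the exact constant for $p\ge6$.

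Section 2 contains the algorithm and the bounds, Sect. 3 constructs worst-case instances, and Sect. 4 concludes.

## 2 Bounds on the number of models

We first show that the worst-case number of models equals a combinatorial quantity. We then bound this quantity in two ways.

### 2.1 Definitions and notation

We consider the problem

$$(P)\qquad \text{“Max” }\{z_1(x),\dots,z_p(x)\}\quad\text{subject to } x\in X,$$

where $X$ is finite and nonempty and each $z_j$ is integer valued. We assume $p\ge4$ and write $[p]=\{1,\dots,p\}$. Vectors are compared componentwise. A feasible objective vector is *nondominated* if no other feasible objective vector is greater than or equal to it. In estimates as $N\to\infty$, the implied constants depend only on $p$.

For $b\in(\mathbb Z\cup\{-\infty\})^{p-1}$, the model of Lokman and Köksalan (2013) is

$$(P^b)\qquad \text{Max } z_p(x)+\varepsilon\sum_{j<p}z_j(x)\quad\text{subject to } z_j(x)\ge b_j\ \ (j<p),\quad x\in X.$$

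The constant $\varepsilon>0$ is so small that the second term only breaks ties. An optimal point of $(P^b)$ is nondominated. We write $\bar z$ for the first $p-1$ components of $z$.

Let $Y$ be a finite set of integer vectors of equal length. Its *search region* consists of the vectors $\ell$, with entries in $\mathbb Z\cup\{-\infty\}$, such that $\ell\not\le y$ for all $y\in Y$. The minimal vectors of the search region are the *local bounds*, and they form the set $L(Y)$. Rounding each $\ell_j$ down to the set $\{-\infty\}\cup\{y_j+1:y\in Y\}$ keeps $\ell$ in the region. Hence local bounds have entries of this form, and every vector of the region lies above a local bound.

A set $Y\subset\mathbb Z^p$ is *stable* if no two of its points are comparable. It is *generic* if no two of its points agree in any criterion. Define

$$\Lambda_p(N)=\max\{|L(Y)|:Y\subset\mathbb Z^p\text{ is stable},\ |Y|=N\}.$$

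This maximum is attained by a generic set. To see this, replace the $t$th point $y$ of $Y$ by $Ny+(t-1)\mathbf 1$, which gives a generic stable set $Y'$. For $\ell\in L(Y)$, the vector $N\ell$ is in the search region of $Y'$, so some $\ell'\in L(Y')$ satisfies $\ell'\le N\ell$. The vector $\lceil\ell'/N\rceil\le\ell$ is in the search region of $Y$ and therefore equals $\ell$. Thus $|L(Y')|\ge|L(Y)|$.

Let $Y$ be generic and let $\sigma\subseteq Y$ be nonempty. A point $y\in\sigma$ *holds* criterion $j$ in $\sigma$ if it has the smallest $j$th component in $\sigma$. We call $\sigma$ a *Scarf set* if the following two conditions are satisfied.

- (S1) Every point of $\sigma$ holds a criterion.
- (S2) For every $w\in Y\setminus\sigma$, there is a criterion in which $w$ is smaller than all points of $\sigma$.

We denote the number of Scarf sets with $d$ points by $s(Y)$.

### 2.2 Background

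We use the following theorem of Bayer et al. (1998), which builds on Scarf (1973); see also Miller and Sturmfels (2005, Chap. 6).

*Let $Y\subset\mathbb Z^p$ be a generic stable set of $N\ge1$ points. There is a simplicial $p$-polytope with $|L(Y)|+1$ facets whose vertices are labeled by the points of $Y$ and by $p$ artificial points. A nonempty subset of $Y$ labels a proper face if and only if it is a Scarf set.*

In these references, the theorem is stated for monomial ideals. The ideal here is generated by the $(N+1)$th powers of the variables and by one monomial for each $y\in Y$, whose $j$th exponent is the rank of $y_j$ from the top. Its irreducible components correspond to the local bounds.

The next proposition is a standard consequence.

**Proposition 1** *Every generic stable set $Y$ of $N$ points satisfies*

$$\kappa\,s(Y)-O(N^{d-1})\ \le\ |L(Y)|\ \le\ \kappa\left[s(Y)+p\binom{N+p}{d-1}\right].$$

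*Proof* Let $f_k$ be the number of faces of the polytope with $k$ vertices. There are numbers $h_i=h_{p-i}\ge0$ such that $f_k=\sum_{i\le k}\binom{p-i}{k-i}h_i$ for $0\le k\le p$ (Ziegler 1995, Chap. 8). In particular,

$$f_p=\kappa h_d+2\sum_{i<d}h_i.$$

Since $\binom{p-i}{d-i}\ge2$ for $i<d$, we have $f_p\le\kappa f_d$. Since $h_i\le f_i=O(N^i)$, we also have $f_p\ge\kappa f_d-O(N^{d-1})$. Finally, at most $p\binom{N+p}{d-1}$ faces with $d$ vertices contain an artificial point. □

We also use three classical results.

- A graph on $N$ vertices with no $\omega+1$ pairwise adjacent vertices has at most $(1-1/\omega)N^2/2$ edges (Turán 1941).
- Any sequence of $k^2+1$ distinct numbers has a monotone subsequence of length $k+1$ (Erdős and Szekeres 1935).
- If any two of $m\ge2$ distinct subsets of an $n$-element set share exactly one element, then $m\le n$ (de Bruijn and Erdős 1948).

### 2.3 Development of the algorithm

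We keep the search of Lokman and Köksalan (2013), but solve models only at local bounds, as Klamroth et al. (2015) do. Proposition 2 collects known ideas in the form we need. Kaplan et al. (2008) generate local bounds by a similar sweep, and Ehlers (2015) gives a similar lower bound for feasibility queries.

**Algorithm**

*Step 0.* Set $n=0$ and $B_0=\{(-\infty,\dots,-\infty)\}$.

*Step 1.* Solve $(P^b)$ for each $b\in B_n$ that has not been treated before, and store the result. If $(P^b)$ is infeasible for every $b\in B_n$, stop.

*Step 2.* Among the stored optimal points for $b\in B_n$, let $z^{n+1}$ be one with the largest $p$th component. Set $B_{n+1}=L(\{\bar z^1,\dots,\bar z^{n+1}\})$, increase $n$ by one, and return to Step 1.

**Proposition 2** *The algorithm generates all $N$ nondominated points in nonincreasing order of $z_p$ and solves at most $\Lambda_p(N)$ models. Conversely, consider any deterministic exact algorithm whose only information about the problem comes from models $(P^b)$. It solves at least $\Lambda_p(N)$ models on some problem with $N$ nondominated points.*

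*Proof* Suppose inductively that $z^1,\dots,z^n$ are distinct nondominated points, and that every remaining nondominated point $z$ has $z_p\le z^t_p$ for all $t\le n$. Then $\bar z\not\le\bar z^t$ for all $t\le n$, so $\bar z\ge b$ for some $b\in B_n$. The algorithm therefore continues, and $z^{n+1}_p\ge z_p$. The point $z^{n+1}$ is new because no earlier point satisfies a bound in $B_n$. This proves correctness.

The set $\tilde Y=\{(\bar z^t,-t):1\le t\le N\}$ is stable, since $\bar z^{t'}\not\le\bar z^t$ for $t'>t$. If $b\in B_n$, then $(b,-n)$ is in the search region of $\tilde Y$. Choose $\ell\in L(\tilde Y)$ with $\ell\le(b,-n)$. Then $\bar\ell\not\le\bar z^t$ for $t\le n$, and the minimality of $b$ gives $\bar\ell=b$. Hence at most $|L(\tilde Y)|\le\Lambda_p(N)$ different models are solved.

For the converse, let $Y$ be a generic stable set attaining $\Lambda_p(N)$. After doubling, all its entries are even. Take $X=Y$ and $z(x)=x$. Let $-M$ be an odd integer below all entries of $Y$. For $\ell\in L(Y)$, obtain $\ell^\circ$ by replacing each $-\infty$ with $-M$. All entries of $\ell^\circ$ are odd.

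Adding $\ell^\circ$ to $X$ changes the nondominated set, so it must change the answer to some model $(P^b)$ solved on $X$. For this model, $b\le\bar\ell^\circ$, and no $y\in Y$ has both $\bar y\ge b$ and $y_p\ge\ell_p^\circ$. Obtain $b'$ from $b$ by replacing entries that are at most $-M$ with $-\infty$. Then $(b',\ell_p)\le\ell$ lies in the search region, so $b'=\bar\ell$. Different local bounds have different vectors $\bar\ell$ and therefore require different models. □

### 2.4 Reduction to balanced sets

A *signing* of a generic set $Y$ assigns a set $C_y\subseteq[p]$ to each $y\in Y$. A Scarf set $\sigma$ is *balanced* if every $y\in\sigma$ holds a criterion in $C_y$ and a criterion outside $C_y$.

The next proposition shows that a single signing makes nearly all Scarf sets with $d$ points balanced. It plays the role of the Ramsey argument that Agnarsson et al. (1999) use for four criteria.

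**Proposition 3** *Every generic set of $N$ points has a signing under which all but $O(N^{d-1/(p+1)})$ of its Scarf sets with $d$ points are balanced.*

*Proof* Let $g=\lceil N^{1/(p+1)}\rceil$. For each criterion, sort the points and cut the list into at most $g$ consecutive *blocks* of at most $\lceil N/g\rceil$ points. Two points are in the same *cell* if they share a block in every criterion. There are at most $g^p$ cells.

Call $y$ *inner* if its cell contains points $y',y''$ such that $y_j$ lies strictly between $y'_j$ and $y''_j$ for every $j$. Sorting by one criterion and applying the Erdős–Szekeres theorem to the others shows that any $2^{2^{p-1}}+1$ points contain such a triple. Hence each cell has at most $2^{2^{p-1}}$ points that are not inner. For each inner point, fix $y',y''$ and set $C_y=\{j:y'_j<y_j\}$. Sign the other points arbitrarily.

Discard the sets of $d$ points that contain a point that is not inner, or two points of a common block. Their number is

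$$O(g^pN^{d-1}+N^d/g)=O(N^{d-1/(p+1)}).$$

Let $\sigma$ be a remaining Scarf set and let $y\in\sigma$. Then $y'\notin\sigma$. By (S2), $y'$ is below all points of $\sigma$ in some criterion $j$, and so $j\in C_y$. The holder of $j$ has a $j$th component in $(y'_j,y_j]$. It therefore shares a block with $y$, and must be $y$ itself. The same argument with $y''$ shows that $y$ holds a criterion outside $C_y$. □

### 2.5 Development of the first bound

We treat four and five criteria in Proposition 4, and general $p$ in Proposition 5.

A *clique* is a signed generic set in which every pair is a balanced Scarf set. Write $A(u,v)=\{j:u_j<v_j\}$. A signed generic set is a clique exactly when the following conditions hold.

- (C1) For $v\ne u$, the set $A(u,v)$ meets both $C_u$ and its complement.
- (C2) For $v,w\ne u$, the sets $A(u,v)$ and $A(u,w)$ intersect.

The use of intersecting families below comes from Hoşten and Morris (1999), and the value 4 is due to Agnarsson et al. (1999). The new step is an exchange and parity argument, which gives the value 36.

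**Proposition 4** *A clique has at most 4 points if there are at most four criteria, and at most 36 points if there are five.*

*Proof* Let there be $q$ criteria and at least two points. By (C1), $q\ge4$. Recall that a maximal intersecting family of subsets of $[q]$ is closed under taking supersets and contains exactly one set from each complementary pair.

Let $\mathcal A_u=\{A(u,v):v\ne u\}$. No intersecting family contains both $\mathcal A_u$ and $\mathcal A_v$ for $u\ne v$, because $A(u,v)$ and $A(v,u)$ are disjoint.

By (C1) and (C2), $\mathcal A_u$ remains intersecting when we add either $C_u$ or its complement. It is therefore contained in two different maximal intersecting families $\mathcal M$ and $\mathcal M'$. Choose a minimal set $D$ in $\mathcal M\setminus\mathcal M'$. Since $\mathcal M'$ is closed under supersets, $D$ is also minimal in $\mathcal M$. Replacing $D$ by its complement thus gives another maximal intersecting family, and this family still contains $\mathcal A_u$. Hence $\mathcal A_u$ lies in two maximal intersecting families that differ by a single exchange.

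*Case 1 ($q=5$).* An exchange changes the number of members of size at most two by exactly one. So $\mathcal A_u$ lies in a maximal intersecting family for which this number is even. These small members determine the family. A family containing a singleton has five of them. Otherwise they are pairwise intersecting edges on five vertices. The even possibilities are the empty graph, the 30 paths with two edges, and the 5 stars with four edges. There are thus at most 36 points.

*Case 2 ($q=4$).* The two-element members of a maximal intersecting family form a triangle or a star with three edges. Call the family *special* if they form a star and it has no singleton. There are four special families. An exchange involving $\{j\}$ connects the family of all sets containing $j$ to a special family. An exchange of two-element sets occurs between families without singletons, and it turns a star into a triangle or a triangle into a star. So every $\mathcal A_u$ lies in a special family, and there are at most 4 points. □

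Let $\omega=4$ for even $p$ and $\omega=36$ for odd $p$.

**Proposition 5** (Generalization of Proposition 4) *Let $Y\subset\mathbb Z^p$ be a signed generic set of $N$ points, and let $\tau\subseteq Y$ have $d-2$ points. Suppose that $K\subseteq Y\setminus\tau$ and that $\tau\cup\{u,v\}$ is a balanced Scarf set for all distinct $u,v\in K$. Then $|K|\le\omega$. Consequently, $Y$ has at most $(1-1/\omega)N^d/d!$ balanced Scarf sets with $d$ points.*

*Proof* For $d=2$, the first claim is Proposition 4. Let $d\ge3$ and $|K|\ge2$.

The criteria that $y\in\tau$ holds in $\tau$ form two nonempty *groups*: those in $C_y$ and those outside it. The $2(d-2)$ groups $G$ partition $[p]$, so

$$\sum_G(|G|-1)=q,\tag{1}$$

where $q=4$ for even $p$ and $q=5$ for odd $p$.

For $u\in K$, let $S_u$ be the set of criteria in which $u$ is below all points of $\tau$. Balance implies that, for distinct $u,v\in K$,

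$$|S_u|\ge2,\qquad |S_u\cup S_v|\ge4,\qquad S_u\cup S_v\text{ contains no group}.\tag{2}$$

We use the following observation.

(∗) *For any $S\subseteq[p]$, the points $u\in K$ with $S_u\subseteq S$ form a clique when restricted to the criteria in $S$.*

Indeed, the criteria that $u$ holds in $\tau\cup\{u,v\}$ belong to $S_u$, which gives (C1). A criterion in which $u$ is below all points of $\tau\cup\{v,w\}$ also belongs to $S_u$, which gives (C2).

Let $V=\bigcup_{u\in K}S_u$, and call a group *covered* if it is contained in $V$. If no group is covered, then $|V|\le q$ by (1), and the claim follows from (∗) and Proposition 4.

Now let $G$ be a covered group, and set $T_u=G\setminus S_u$. By (2), the sets $T_u$ intersect pairwise, and they have no common element. Hence $|T_u|\ge2$ for every $u$, and $|G|\ge3$. By (1), at most two groups are covered.

*Case 1 ($q=4$).* Relations (1) and (2) force $|T_u\cap T_v|=1$ for $u\ne v$. In particular, the sets $T_u$ are distinct. The de Bruijn–Erdős theorem gives $|K|\le|G|\le5$.

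Suppose that $|K|=|G|=5$. All other groups are then singletons, so $S_u\subseteq G$ and $|T_u|\le3$. Three triples that meet pairwise in one element need at least six elements. Thus at least three of the sets $T_u$ are pairs, and three such pairs form a triangle or a star.

A triangle is impossible, since no set meets each of its sides in exactly one element. In the case of a star, some $T_u$ misses the center and must equal the set of the three leaves. The fifth set cannot miss the center, since it would then equal $T_u$. It therefore contains the center and no leaf, and is disjoint from $T_u$. This contradiction gives $|K|\le4$.

*Case 2 ($q=5$, two covered groups).* By (1), $|S_u|\le3$ for all $u$. By (2), the sets $S_u$ are then distinct. Within any group $G'$, no two of the sets $S_u\cap G'$ are complementary, so they take at most $2^{|G'|-1}$ values. Hence $|K|\le2^5=32$.

*Case 3 ($q=5$, one covered group).* Here $|S_u|\le4$ and $|V|\le6$. By (∗), we may assume $|V|=6$. The sets $V\setminus S_u$ intersect pairwise. Therefore at most 5 different sets $S_u$ have size four, and at most 10 have size three. By (∗) and Proposition 4, a set of size four occurs for at most four points. By (2), a set of size three occurs at most once, and the sets of size two are pairwise disjoint. Hence $|K|\le20+10+3=33$.

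This proves the first claim. By Turán's theorem, each $\tau$ lies in at most $(1-1/\omega)N^2/2$ balanced Scarf sets with $d$ points. Summing over $\tau$ counts each such set $\binom d2$ times, which gives the second claim. □

### 2.6 Development of the second bound

The second bound reveals the points of a Scarf set in random order, following the entropy method of Radhakrishnan (1997). Once most points are known, little additional information is needed to specify which criteria they hold in the full set. By (S2), this information rules out most candidates for the remaining points.

Let $\theta_p=1$ for even $p$ and $\theta_p=pd$ for odd $p$. Define

$$\beta_d(c)=\min_{0\le r<d}\ \prod_{i=1}^{r}\frac id\,c^{\,d/(d-i+1)}.$$

**Proposition 6** *Let $Y\subset\mathbb Z^p$ be a signed generic set of $N$ points.*

*(a) At most $\theta_p\beta_d(4)N^d/d!$ Scarf sets with $d$ points are balanced.*

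*(b) At most $\theta_p\beta_d(9)N^d/d!$ Scarf sets with $d$ points have the property that every point holds at least two criteria.*

*Proof* Let $\mathcal F$ be the family being counted, which we may assume is nonempty. Set $c=4$ in (a) and $c=9$ in (b). Choose $\sigma\in\mathcal F$ uniformly, and list its points in uniformly random order as $y^1,\dots,y^d$. With $H$ denoting entropy,

$$H(y^1,\dots,y^d)=\ln(d!\,|\mathcal F|).$$

If $p$ is even, each point holds exactly two criteria. In this case let $J=[p]$, and let $\zeta$ be constant.

If $p$ is odd, exactly one point holds three criteria. Select one of them, $j^*$, by a rule that depends only on $\sigma$. In (a), select it so that the other two lie on opposite sides of that point's set $C_y$. Let $J=[p]\setminus\{j^*\}$, and let $\zeta$ record $j^*$ and the position of its holder in the list.

In both cases, $|J|=2d$ and $H(\zeta)\le\ln\theta_p$. Let $e_i$ be the pair of criteria in $J$ that $y^i$ holds in $\sigma$. Fix $m$ with $1\le m\le d$. We reveal $\zeta$, then $y^1,\dots,y^m$, then $e_1,\dots,e_m$, and finally $y^k,e_k$ for $k=m+1,\dots,d$. The first $m$ points contribute at most $m\ln N$ to the entropy.

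We next bound the contribution of the pairs. For $i\le k$, let $a_{ik}$ be the number of criteria in $J$ that $y^i$ holds in $\{y^1,\dots,y^k\}$. The pair $e_i$ is among these criteria. Given $\zeta,y^1,\dots,y^k$, it has at most $c^{a_{ik}/2-1}$ possible values. In (a), this follows from $st\le2^{s+t-2}$, where $s$ and $t$ count these criteria inside and outside $C_{y^i}$. In (b), it follows from $\binom a2\le3^{a-2}$.

Since $\sum_{i\le k}a_{ik}=2d$, the pairs $e_1,\dots,e_m$ contribute at most $(d-m)\ln c$. Given $\sigma$ and the set $\{y^1,\dots,y^k\}$, the point $y^k$ is uniform in that set. Hence $\mathbb E\,a_{kk}=2d/k$, and for $k>m$ the pair $e_k$ contributes at most $(d/k-1)\ln c$.

It remains to bound the contribution of $y^k$ for $k>m$. The information revealed before $y^k$ identifies every criterion that $y^1,\dots,y^{k-1}$ hold in $\sigma$. Call $w\in Y$ *available* if it is strictly larger than the holder in each of these criteria. The set of available points is known at this stage, and it contains $y^k$.

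Fix $\sigma$ and $w\in Y$. By (S1) or (S2), there is a criterion in which $w$ is no larger than the holder. For $w$ to be available, this holder must have position at least $k$, which has probability $(d-k+1)/d$. The expected number of available points is therefore at most $N(d-k+1)/d$. By Jensen's inequality, $y^k$ contributes at most the logarithm of this number.

Adding the contributions by the chain rule gives

$$\ln(d!\,|\mathcal F|)\le\ln\theta_p+d\ln N+\sum_{k=m+1}^d\left[\ln\frac{d-k+1}{d}+\frac dk\ln c\right].$$

Substituting $i=d-k+1$ and $r=d-m$ completes the proof. □

We can now combine the two bounds.

**Theorem 1** *Fix $p\ge4$, and let*

$$\rho_p=\begin{cases}\min\{3/4,\ \beta_d(4)\}&\text{if $p$ is even},\\[2pt] \min\{35/36,\ pd\,\beta_d(4)\}&\text{if $p$ is odd}.\end{cases}$$

*For every problem $(P)$ with a finite feasible set and integer-valued objectives, the algorithm generates all $N$ nondominated points by solving at most*

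$$\rho_p\,U_p(N)+O\!\left(N^{d-1/(p+1)}\right)$$

*models $(P^b)$. Moreover, $\rho_p\le p^{5/2}\,0.9^p$.*

*Proof* Take a generic stable set $Y$ attaining $\Lambda_p(N)$. Propositions 3, 5 and 6(a) give

$$s(Y)\le\rho_pN^d/d!+O(N^{d-1/(p+1)}).$$

Proposition 1 turns this into the stated bound for $\Lambda_p(N)$, and Proposition 2 transfers it to the algorithm.

For $1\le r<d$, we have $r!\le e\sqrt r\,(r/e)^r$ and $\sum_{i\le r}1/(d-i+1)\le\ln\frac d{d-r}$. Hence

$$\beta_d(c)\le e\sqrt r\,e^{-d\,\varphi_c(r/d)},\qquad \varphi_c(x)=x-x\ln x+(\ln c)\ln(1-x).\tag{3}$$

The function $\varphi_4$ is concave. Both $\varphi_4(1/6)$ and $\varphi_4(1/5)$ exceed $0.212$, which exceeds $2\ln(10/9)$. For $p\ge40$, the choice $r=\lfloor d/5\rfloor$ satisfies $1/6\le r/d\le1/5$. Thus

$$\beta_d(4)\le e\sqrt{d/5}\;0.9^{2d}\le\sqrt p\;0.9^p,$$

and so $\rho_p\le p^{5/2}0.9^p$. For $4\le p<40$, the right-hand side exceeds one. □

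The constant in the lower-order term is large because of Proposition 3. Part (b) of Proposition 6 avoids that step and gives an explicit bound for every $N$.

**Corollary 1** *Under the assumptions of Theorem 1, the algorithm solves at most*

$$\kappa\left[\theta_p\beta_d(9)\frac{N^d}{d!}+2p\binom{N+p}{d-1}\right]$$

*models, and $\theta_p\beta_d(9)=O(0.96^p)$ as $p\to\infty$.*

*Proof* Suppose that $\tau\cup\{y\}$ and $\tau\cup\{y'\}$ are Scarf sets in which $y$ and $y'$, respectively, hold only criterion $j$. If $y'_j>y_j$, then $y'$ violates (S2) for the first set. By symmetry, $y=y'$. Hence at most $p\binom N{d-1}$ Scarf sets with $d$ points contain a point that holds only one criterion. The bound now follows from Propositions 1, 2 and 6(b). The last claim follows from (3) with $r=\lfloor0.09d\rfloor$, since $\varphi_9(0.09)>0.099>2\ln(1/0.96)$. □

## 3 Worst-case instances

We first show that Proposition 4 is sharp. The construction for five criteria adapts the lexicographic orders of Hoşten and Morris (1999).

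**Proposition 7** *There is a clique with 4 points in four criteria, and a clique with 36 points in five criteria.*

*Proof* For four criteria, take the points $(0,1,2,3)$, $(1,0,3,2)$, $(2,3,0,1)$ and $(3,2,1,0)$. Give the $i$th point $u$ the set $C_u=\{i\}$. Every $A(u,v)$ has two elements and contains $i$, so (C1) and (C2) hold.

For five criteria, order the edges on the vertex set $[5]$ as

$$12<13<23<14<24<34<15<25<35<45.$$

For a set $E$ of pairwise intersecting edges, let $f(E)$ be the first edge that meets every edge of $E$. Call $E$ *admissible* if $f(E)\notin E$. In that case, $f(E)$ precedes all edges of $E$. The following sets are admissible.

- The empty set.
- The 9 single edges other than $12$.
- Exactly 21 of the 30 paths with two edges. Consider the path with center $c$ and ends $a<b$. The edges meeting both of its edges are $ab$ and the four edges at $c$. The path fails to be admissible exactly when $ca$ is the first edge at $c$ and $c<b$. For $c=1,\dots,5$, this happens $3,3,2,1,0$ times.
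- The 5 stars with three edges that omit the first edge at their center.

This gives 36 sets. Let $\nu(e)$ be the position of $e$ in the order. Let $\chi^e_j=-1$ for $j\in e$, and $\chi^e_j=1$ otherwise. To each of the 36 sets assign

$$u^E=\sum_{e\in E}2^{\nu(e)}\chi^e,\qquad C_{u^E}=f(E).$$

For $E\ne E'$, let $e$ be the last edge in which they differ, and suppose that $e\in E$. This edge determines the sign of every component of $u^E-u^{E'}$. The points are therefore generic, and

$$A(u^E,u^{E'})=e,\qquad A(u^{E'},u^E)=[5]\setminus e.$$

Thus each set $A(u^E,\cdot)$ is either an edge of $E$ or the complement of an edge outside $E$. Any two such sets intersect, which proves (C2).

For (C1), the edge $e$ meets $f(E)$ and differs from it, so it also meets the complement of $f(E)$. The triple $[5]\setminus e$ meets the triple $[5]\setminus f(E')$. It also meets $f(E')$, unless $e=f(E')$.

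Suppose that $e=f(E')$. All edges of $E'$ come after $e$, so $E'\subseteq E$. Every edge meeting all of $E$ then meets all of $E'$, and cannot precede $e$. Hence $f(E)=e\in E$, contrary to admissibility. □

**Theorem 2** *Consider problems $(P)$ with five integer-valued objectives and a finite feasible set, and deterministic exact algorithms that access them only through models $(P^b)$. The smallest achievable worst-case number of models is $\Lambda_5(N)$, and*

$$\tfrac{35}{36}N^2-O(N)\ \le\ \Lambda_5(N)\ \le\ \tfrac{35}{36}N^2+O(N^{11/6}).$$

*Proof* By Proposition 2 and the proof of Theorem 1, only the lower bound remains. We give the construction for $p\in\{4,5\}$.

Take the clique with $\omega$ points from Proposition 7. Let $\delta^u_j=1$ for $j\in C_u$, and $\delta^u_j=-1$ otherwise. Replace each $u$ by the cluster

$$\{(2N+1)u+t\,\delta^u:1\le t\le n_u\},$$

where the numbers $n_u$ sum to $N$ and differ by at most one. Points in different clusters compare in each criterion as the corresponding clique points do. By (C1), the resulting set $Y$ is generic and stable.

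Let $y$ and $y'$ come from the clusters of $u$ and $v\ne u$. By (C2), any point of a third cluster is below both of them in some criterion. Any other point of the cluster of $u$ is below $y$ either throughout $C_u$ or throughout its complement. By (C1), it is below $y$ in a criterion of $A(u,v)$, and so it is also below $y'$ there. The same holds for the cluster of $v$.

Hence $\{y,y'\}$ is a Scarf set, and $s(Y)\ge(1-1/\omega)N^2/2-O(N)$. Proposition 1 completes the proof. □

In the terminology of Agnarsson et al. (1999), our bounds on $s(Y)$ say that the maximum number of edges in an $N$-vertex graph of dimension at most five is $(35/72+o(1))N^2$. For $p=4$, the same arguments recover their constant, in the form $\Lambda_4(N)=(3/8+o(1))N^2$.

The usual product construction now shows that the ratio in Theorem 1 cannot decay faster than exponentially.

**Corollary 2** *If $p$ is divisible by four, then $\liminf_{N\to\infty}\Lambda_p(N)/U_p(N)>0.67^p$.*

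*Proof* Let $Y$ and $Y'$ be nonempty stable sets, and let the integer $M$ exceed all their entries. The points $(y,M\mathbf 1)$ and $(M\mathbf 1,y')$ form a stable set. Every pair $(\ell,\ell')\in L(Y)\times L(Y')$ is a local bound of this set. For $p=4k$, combine $k$ worst-case sets with four criteria and nearly equal sizes in this way. The limit inferior is at least

$$(2k)!\left(\frac{3}{8k^2}\right)^k\ge\left(\frac{3}{2e^2}\right)^k>0.67^{4k}.\qquad\square$$

Table 1 lists some values of the bound in Theorem 1.

**Table 1** Upper bounds on $\limsup_{N\to\infty}\Lambda_p(N)/U_p(N)$, with decimals rounded up

| $p$ | 4 | 5 | 6 | 7 | 12 | 20 | 30 | 40 |
|---|---|---|---|---|---|---|---|---|
| $\rho_p$ | 3/4 (exact, known) | 35/36 (exact) | 3/4 | 35/36 | 2/3 | 0.374 | 0.156 | 0.061 |

## 4 Conclusions

We reduced the leading constant in the worst-case number of bound-constrained models for every fixed number of criteria $p\ge5$. The constant is now exact for five criteria, and the saving over the upper bound theorem grows exponentially with $p$. The models need no additional binary variables, and the points are generated in order of a chosen criterion.

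These are worst-case results, and we have not studied running times on test problems. The exact constant remains open for $p\ge6$. It would also be useful to close the gap between the bases $0.67$ and $0.9$, and to reduce the lower-order term in Theorem 1.
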